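# The Price of Sampling in Encoding GANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the data and the prior be uniform on cubes of dimensions $n>d$, and put $m=n-d$. Suppose that a $B$-Lipschitz generator reproduces the data distribution within a tolerance $\epsilon$, and that $A$-Lipschitz encoders invert it within $\epsilon$ with failure probability $o(A^{-j})$, where $1\le j\le d$. We prove that $\epsilon\ge cB^{-d/(m+j)}$. When $2(m+j)\le d$ this exponent is sharp, even for failure probability $O(A^{-j-1})$. In the same range, autoencoders that need not generate the data reach every exponent below $(d-2j)/m$. Hence the sampling requirement strictly worsens the rate whenever $2(m+j)<d$.

## A. Two Competing Tasks

An encoding GAN is asked to do two things:

- *sampling*: the generator must turn a fixed prior into the data distribution;
- *inversion*: the encoder must find, for most data points, a code from which the generator recovers the point.

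Feng et al. (2021) separate encoding GANs from autoencoders by the first task. Their trade-off between error and gradient (their Theorem 3) nevertheless involves one network at a time. We ask whether the two tasks obstruct each other, and find that they do.

**Sampling alone.** Feng et al. bound the Wasserstein error of a $B$-Lipschitz generator below by a multiple of $B^{-n/m}$. A standard covering argument improves this to $B^{-d/m}$. Space-filling generators were built by Bailey & Telgarsky (2018) and Perekrestenko et al. (2020), and nearly optimal Hölder surjections between cubes by Shchepin (2010). Tam et al. (2026) obtain other gradient bounds from functional inequalities. No encoder enters these results.

**Inversion alone.** Topology forces a large reconstruction error at some data point (Batson et al., 2021; Kvalheim & Sontag, 2025). Cohen et al. (2022) study the worst-case error of Lipschitz pairs, and Lui et al. (2018) bound the precision of Lipschitz encoders. For equal dimensions, Kvalheim & Sontag (2024) show that the error can be below any tolerance outside a set of arbitrarily small measure. We adopt their pair of criteria, a tolerance and a failure probability. These works do not require the decoder to generate the data from a prior.

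**Both tasks.** Table 1 summarizes our results. For a generator that samples correctly, each further power of $A^{-1}$ in the failure probability costs as much as one further dimension of mismatch. To our knowledge, this is the first result showing that the sampling requirement changes the attainable rate of inversion on such data.

*Table 1. Exponents $\eta$ for which the tolerance $B^{-\eta+o(1)}$ is attainable, when $j\ge1$ and $2(m+j)\le d$. Inversion has failure probability $O(A^{-j-1})$.*

| Task | Exponent | $d=512,\ n=513,\ j=1$ | Reference |
|---|---|---|---|
| Sampling | $d/m$ | $512$ | covering bound, Theorem 3 |
| Inversion | at least $(d-2j)/m$ | at least $510$ | Theorem 2 |
| Both | exactly $d/(m+j)$ | $256$ | Theorems 1 and 3 |

Corollary 1 limits the Hölder exponent of a perfect generator that has a Sobolev encoder. Corollary 2 exhibits an averaged loss whose exponent drops from order $d$ to order $\sqrt d$ when the two tasks are combined.

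**Scope.** The lower bound applies in particular to encoders whose codes follow the prior. In the matching construction, the generator samples correctly but the codes need not follow the prior. We do not optimize the power of $B$ in front of $A^{-j}$ in Theorem 1, and we claim no separation for the mean squared error.

## B. Preliminaries

All distances and Lipschitz constants use the maximum norm. The letters $c,C$ denote positive constants that depend only on $n$. They may change from line to line unless they carry a subscript. We write $N_t(\mathcal A)$ for the closed $t$-neighborhood of a set $\mathcal A$. Chains are finite and have coefficients mod 2, and $\#\gamma$ is the number of cells in a chain $\gamma$.

**Assumption 1.** *The following setting is used everywhere:*

- *$\mathcal X=[0,1]^n$ and $\mathcal Z=[0,1]^d$ carry the uniform distributions $\mathbb P_{\mathcal X}$ and $\mathbb P_{\mathcal Z}$, and $m=n-d\ge1$;*
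- *the generator $G:\mathcal Z\to\mathcal X$ is $B$-Lipschitz and the encoder $E:\mathcal X\to\mathcal Z$ is $A$-Lipschitz, with $A,B\ge1$.*

**Definition 1 (Sampling and Inversion).** *The generator **samples at** $(\epsilon,\delta)$ if some coupling of $x\sim\mathbb P_{\mathcal X}$ and $z\sim\mathbb P_{\mathcal Z}$ satisfies $\mathbb P(|G(z)-x|>\epsilon)\le\delta$. The **failure probability** of the encoder is*

$$\operatorname{fail}_\epsilon(E,G)=\mathbb P_{\mathcal X}\big(|G(E(x))-x|>\epsilon\big).$$

**Remark 1.** *If the law of $E(x)$ is within $\delta'$ of $\mathbb P_{\mathcal Z}$ in total variation, then $G$ samples at $(\epsilon,\operatorname{fail}_\epsilon(E,G)+\delta')$. Indeed, $z$ can be coupled to equal $E(x)$ with probability at least $1-\delta'$.*

**Remark 2.** *Our encoders are piecewise linear. Our generators can be made so by interpolation on a fine grid, which does not affect the exponents. Both are then ReLU networks. If the latent dimension exceeds the data dimension, all statements hold after exchanging the two spaces and the two networks.*

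We use one result on prescribed Jacobians.

**Proposition 1 (Rivière & Ye, 1996).** *Cut $[0,1]^n$ into two equal halves by a coordinate hyperplane, and let $|a|\le1/2$. There is a bi-Lipschitz homeomorphism $\Psi$ of the cube that fixes the boundary pointwise, has Jacobian $1+a$ on one half and $1-a$ on the other, and satisfies $\|\nabla\Psi-I\|_\infty\le C|a|$.*

Three auxiliary lemmas are stated and proved in Sections C.6–C.8.

## C. Proof to Theorems

### C.1. Proof to Theorem 1

**Theorem 1.** *There is $c_0=c_0(n)>0$ with the following property. Let $1\le j\le d$ and $\tau=B^{-d/(m+j)}$. If $G$ samples at $(c_0\tau,c_0\tau^d)$, then every $A$-Lipschitz encoder satisfies*

$$\operatorname{fail}_{c_0\tau}(E,G)\ \ge\ c_0\,\tau^d(AB)^{-j}.\tag{1}$$

The scale $\tau$ arises as follows. Correct sampling gives an $\epsilon$-ball of data a latent region of volume about $\epsilon^n$. That region has thickness at least $\epsilon/B$, so it has room for $j$-dimensional surfaces of area about $\epsilon^n(B/\epsilon)^{d-j}$. When $\epsilon\ll\tau$ this area is much smaller than $B^{-j}$, and such surfaces can be filled in while hardly changing the value of $G$. The proof carries out this filling one dimension at a time, in the manner of Gromov (1983).

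*Proof.* Let $c_1\le1$ be a small constant, fixed in Part III, and let $T=1/(2\lceil1/(c_1\tau)\rceil)$. Then $c_1\tau/4\le T\le c_1\tau/2$. We choose $c_0\le c_1/8$ after $c_1$.

Suppose that (1) fails. Extend $G$ to $\mathbb R^d$ by projecting onto $\mathcal Z$. Mollify $E$, changing it by at most $T/(2B)$ and keeping its Lipschitz bound and its range in $\mathcal Z$. Now $E$ is smooth, and the set

$$\mathcal B=\{x:|G(E(x))-x|>T\}$$

has measure $\delta<c_0\tau^d(AB)^{-j}$.

#### C.1.1. Part I: A chain map

Let $a$ be uniform in $[0,1/2]^n$, and consider the $d$-sphere

$$\mathcal S=a+\big(\partial[0,1/2]^{d+1}\times\{0\}\big)\subset\mathcal X .$$

Divide it into cubes of side $T$. It has at most $CT^{-d}$ cells of all dimensions.

In $\mathbb R^d$, take a cubical grid of mesh $h=T/B$ with an independent uniform shift. Each $i$-cell $F$ of the grid has a dual $(d-i)$-cube $F^*$ with the same center. By Sard's theorem, almost surely the restriction of $E$ to each cell of $\mathcal S$ is transverse to all dual cells.

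For an $i$-cell $\sigma$ of $\mathcal S$ with $0\le i\le j$, call $x\in\sigma$ a *hit* if $E(x)\in F^*$ for some $i$-cell $F$. Define

$$\varphi(\sigma)=\sum_{\dim F=i}\operatorname{card}\big(\sigma\cap E^{-1}(F^*)\big)\,F\pmod 2 .$$

This sends each vertex to a single vertex. It also commutes with $\partial$. Indeed, if $\dim F=i-1$, then $\sigma\cap E^{-1}(F^*)$ is a compact 1-manifold. Its endpoints lie on $\partial\sigma$ or over $\partial F^*$, and their total number is even.

Apply the area formula to each set of $i$ coordinates of $E$. Averaged over the shift, the number of hits in $\sigma\cap\mathcal B$ is at most $C(A/h)^i\operatorname{vol}_i(\sigma\cap\mathcal B)$. Averaged over $a$, this volume is at most $2^nT^i\delta$. So the expected number of hits in $\mathcal B$, over all cells of dimension at most $j$, is at most

$$CT^{-d}(AB)^j\delta\le Cc_0c_1^{-d}.\tag{2}$$

#### C.1.2. Part II: Sampling makes the chains small

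In the coupling of Definition 1, let $\nu$ be the law of $G(z)$ restricted to the event $|G(z)-x|>c_0\tau$. Its mass is at most $c_0\tau^d$. For every cell $\sigma$,

$$\mathbb P_{\mathcal Z}\big(G^{-1}(N_{2T}(\sigma))\big)\le \operatorname{vol}N_{3T}(\sigma)+\nu(N_{2T}(\sigma)).\tag{3}$$

Averaging over $a$ gives

$$\mathbb E\sum_\sigma\nu(N_{2T}(\sigma))\le CT^{n-d}c_0\tau^d\le Cc_0c_1^{-d}\,T^n.\tag{4}$$

Take $c_0$ so small that $Cc_0c_1^{-d}\le1/3$ in (2) and (4). By Markov's inequality, we can fix $a$ and the shift so that no hit lies in $\mathcal B$ and the right side of (3) is at most $CT^n$ for every $\sigma$.

Let $F$ occur in $\varphi(\sigma)$. Some hit $x\in\sigma\setminus\mathcal B$ has $E(x)$ within $h/2$ of the center of $F$. The ball of radius $h$ about $E(x)$ contains $F$, and $G$ maps this ball into $N_{2T}(\sigma)$. The ball meets $\mathcal Z$ in volume at least $h^d$, and the balls for different $F$ have bounded overlap. Therefore

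$$G(\operatorname{supp}\varphi(\sigma))\subset N_{2T}(\sigma),\qquad \#\varphi(\sigma)\le CT^nh^{-d}=C\ell^{\,j},\tag{5}$$

where $\ell=(B^dT^m)^{1/j}$.

#### C.1.3. Part III: Filling

We extend $\varphi$ to the cells of dimensions $j+1,\dots,d$ in turn. For such a cell $\sigma$, the chain $\varphi(\partial\sigma)$ is a cycle. Let $\varphi(\sigma)$ be its filling from Lemma 1.

By induction, $\#\varphi(\sigma)\le C\ell^{\dim\sigma}$, and $\varphi(\sigma)$ lies within $C\ell h$ of the chains assigned to the $j$-faces of $\sigma$. Moreover,

$$B\ell h=\ell T=(T/\tau)^{(m+j)/j}\le c_1 .$$

Together with (5), this shows that a sufficiently small $c_1$ gives

$$G(\operatorname{supp}\varphi(\sigma))\subset N_{1/8}(\sigma)\quad\text{for every cell }\sigma\text{ of }\mathcal S.$$

Regard cubical chains as singular chains through fixed triangulations. The chain map $G_\#\varphi$ and the inclusion of $\mathcal S$ both send vertices to points, and both are carried by the convex sets $N_{1/8}(\sigma)$. By the acyclic carrier theorem, $G_\#\varphi[\mathcal S]$ and $[\mathcal S]$ are homologous in $N_{1/8}(\mathcal S)$.

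The chain $\varphi[\mathcal S]$ is a finite $d$-cycle in a grid of $\mathbb R^d$, so it is zero. Thus $[\mathcal S]$ bounds in $N_{1/8}(\mathcal S)$. But projection to the first $d+1$ coordinates maps this neighborhood into the complement of the center of the sphere, where $[\mathcal S]$ does not bound. This contradiction proves (1). □

### C.2. Proof to Theorem 2

**Theorem 2.** *Let $j\ge0$, $2(m+j)\le d$ and $0<\eta<(d-2j)/m$. For all sufficiently large $B$, there is a $B$-Lipschitz generator $G$ such that, for every $A\ge B^d$, some $A$-Lipschitz encoder satisfies*

$$\operatorname{fail}_{B^{-\eta}}(E,G)\le CA^{-j-1}.\tag{6}$$

This generator is not required to sample. The encoder is a sum of univariate staircases, as in the superposition theorem of Kolmogorov (1957). Separating digit expansions by generic linear forms is an idea familiar from real interference alignment (Motahari et al., 2014).

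*Proof.* Put $r=d-2j$. The assumption gives

$$r\ge2m,\qquad md/r\le m+j.\tag{7}$$

Let $q\ge2$ be a power of two and let $N\ge1$. The constants $c,C$ do not depend on $q$ or $N$. Set

$$M=q^r,\qquad U=q^{r-m},\qquad\epsilon=M^{-N},\qquad R=(M/U)^N=\epsilon^{-m/r}.$$

Let $b_i=U$ for $i\le d$, and $b_i=M$ for $d<i\le n$. Let $\kappa=c_3/M$, where $c_3\le1/4$ is a small constant.

#### C.2.1. Digits

Divide each data axis into $1/\epsilon$ intervals $[s\epsilon,(s+1)\epsilon]$. On axis $i$, write

$$s=\sum_{l=1}^Na_lb_i^{N-l},\qquad 0\le a_l<b_i\ \text{ for } l\ge2 .$$

The leading digit $a_1$ is less than $RU$ if $i\le d$, and less than $M$ otherwise. Define the *values*

$$\alpha_i(s)=\sum_{l=1}^N\kappa^{l-1}a_l/b_i .$$

The digits after position $l$ contribute at most $2\kappa^l$. Hence $\alpha_i$ is increasing, and consecutive values differ by at least $\kappa^N$ and at most $1$. The values lie in $[0,R]$ if $i\le d$, and in $[0,1]$ otherwise.

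Let $\psi_i$ be the piecewise linear function with $\psi_i(\alpha_i(s))=s\epsilon$, defined between the first and last values. Its Lipschitz constant is at most $\epsilon/\kappa^N=c_3^{-N}$. Put $\psi=(\psi_1,\dots,\psi_n)$. Let $\Xi$ be the set of points in the domain of $\psi$ for which all but at most $j$ coordinates are values.

#### C.2.2. A linear map that is injective on $\Xi$

Take the vectors $v_1,\dots,v_n$ and the constants $C_0,c_2$ from Lemma 2, and put $V\xi=\sum_i\xi_iv_i$. We claim that

$$|\xi-\xi'|\le CM\,|V\xi-V\xi'|\qquad(\xi,\xi'\in\Xi).\tag{8}$$

Write $\Delta=|V\xi-V\xi'|$. If $|\xi-\xi'|\ge C_0$, the claim follows from Lemma 2(a). Otherwise choose a set $S$ of $2j$ indices outside which all coordinates of both points are values.

Suppose that the points differ outside $S$, and let $l$ be the first position at which some digit outside $S$ differs. For $i\notin S$,

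$$\xi_i-\xi_i'=\kappa^{l-1}k_i/b_i+\theta_i,\qquad|\theta_i|\le2\kappa^l,$$

where $k$ is a nonzero integer vector with $|k_i|\le(C_0+1)b_i$. By Lemma 2(b), for small $c_3$,

$$\Delta\ge\kappa^{l-1}(c_2/M-C\kappa)\ge c\,\kappa^{l-1}/M .$$

Thus $|\xi_i-\xi'_i|\le CM\Delta$ for $i\notin S$. This also holds if the points agree outside $S$. It follows that $|\sum_{i\in S}(\xi_i-\xi_i')v_i|\le CM\Delta$, and Lemma 2(a) gives (8).

Let $\mathcal K=V(\Xi)$. By (8), the map $g=\psi\circ V^{-1}:\mathcal K\to\mathcal X$ is well defined and $D$-Lipschitz, where

$$D=CMc_3^{-N}\ \ge\ \max\{M,\ \log_2(1/\epsilon)\}.$$

For any $\gamma>0$, taking first $q$ and then $N$ large ensures

$$D\le\epsilon^{-\gamma}.\tag{9}$$

#### C.2.3. The encoder

Let $\Lambda\ge1/\epsilon$. Define a continuous staircase $\phi_i$ that equals $\alpha_i(s)$ on the $s$-th interval, except for a ramp of slope $\Lambda$ at its right end leading to the next value. The last interval has no ramp. Each ramp fits in its interval, and the ramps on one axis have total length at most $R/\Lambda$.

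The map $x\mapsto\sum_i\phi_i(x_i)v_i$ is $C\Lambda$-Lipschitz. If at most $j$ coordinates of $x$ lie in ramps, its image belongs to $\mathcal K$, and $g$ returns a point within $\epsilon$ of $x$. By independence, the remaining points have measure at most $C(R/\Lambda)^{j+1}$.

After a translation of the latent space, $\mathcal K$ and the images of all these encoders lie in $[0,CR]^d$. Let $W\ge CR$. Extend $g$ coordinatewise to a $D$-Lipschitz map $[0,W]^d\to\mathcal X$, and rescale this box to $\mathcal Z$. The choice $\Lambda=AW/C$ gives an $A$-Lipschitz encoder with

$$\operatorname{fail}_\epsilon\le CA^{-j-1}\quad\text{for every }A\ge1/\epsilon.\tag{10}$$

Estimate (10) uses only the values of the generator on $\mathcal K$.

Now take $W=CR$, and fix $\eta<\eta'<r/m$. By (9), the generator has Lipschitz constant $CDR\le\epsilon^{-1/\eta'}$ for a suitable $q$ and all large $N$. Given $B$, choose the largest $N$ with $\epsilon^{-1/\eta'}\le B$. Then $B^{-d}\le\epsilon\le MB^{-\eta'}$, and (10) implies (6) for large $B$. □

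### C.3. Proof to Theorem 3

**Theorem 3.** *Let $j\ge0$, $2(m+j)\le d$ and $0<\eta<d/(m+j)$. For all sufficiently large $B$, there is a $B$-Lipschitz generator that samples at $(B^{-\eta},0)$ and admits, for every $A\ge B^d$, an $A$-Lipschitz encoder satisfying (6).*

*Proof.* We keep $\mathcal K$, $g|_{\mathcal K}$ and the encoders of Section C.2. We enlarge the latent box and choose the generator outside $\mathcal K$ so that it samples correctly.

#### C.3.1. Layout of the latent box

Let $w\ge D$ be an integer, chosen below, and put

$$W=w\lceil w\,\epsilon^{-(m+j)/d}\rceil .$$

Divide $[0,W]^d$ into cubes of side $w$, and discard those that meet the box $[0,CR]^d$ containing $\mathcal K$. Discard fewer than $\epsilon^{-m}$ more, so that the number remaining is divisible by $\epsilon^{-m}$. Shrink each remaining cube by $1$ on every side, and call the result a *block*.

Assign the same number of blocks to each of the $\epsilon^{-m}$ sheets

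$$[0,1]^d\times\{y\},\qquad y\in\{0,\epsilon,\dots,1-\epsilon\}^m .$$

Let $g$ map each block onto its sheet by a similarity. The blocks and $\mathcal K$ are at mutual distance at least $1$, so $g$ extends to a $D$-Lipschitz map $\mathbb R^d\to\mathcal X$.

Let $\Omega$ be the closure of the complement of the blocks in $[0,W]^d$. Let $\mathcal P$ be the union of $\mathcal K$ and the boundaries of the blocks. By (7), $R^d\le\epsilon^{-(m+j)}$, and so

$$\operatorname{vol}\Omega\le C\big((R+w)^d+w^d\epsilon^{-m}+W^d/w\big)\le CW^d/w.\tag{11}$$

#### C.3.2. Volume near the prescribed set

We claim that, for $\epsilon\le t\le1$ and every cube $Q\subset\mathbb R^n$ of side $t$,

$$\operatorname{vol}\big(N_t(\mathcal P)\cap g^{-1}(Q)\big)\le D^C\,t^n\,W^d/w.\tag{12}$$

The set on the left lies within $t$ of $\mathcal P\cap g^{-1}(Q')$, where $Q'=N_{Dt}(Q)$.

First consider the blocks. At most $C(Dt/\epsilon)^m$ sheets meet $Q'$. Each sheet has at most $\epsilon^m(W/w)^d$ blocks, and the boundary of each block contributes volume at most $Ct(Dtw)^{d-1}$. The product of these three bounds satisfies (12).

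Next consider $\mathcal K$. Let $l\ge1$ be the least integer with $\kappa^l\le t$. Then

$$l\le N,\qquad t\le M^{1-l},\qquad M^{-l}\le Dt .$$

Group the values on axis $i$ by their first $l$ digits. Each group has diameter at most $2t$ and consists of $b_i^{N-l}$ consecutive values. The number of groups that meet or adjoin the $i$-th side of the box $\psi^{-1}(Q')$ is therefore at most

$$C\Big(1+\frac{Dt}{\epsilon\, b_i^{N-l}}\Big)\le CDM\,(M/b_i)^{N-l}\le
\begin{cases}D^C(t/\epsilon)^{m/r},&i\le d,\\ D^C,&i>d.\end{cases}$$

Consecutive values are at most $1$ apart. Letting a coordinate range freely, and not only over values, thus multiplies its covering number at scale $t$ by at most $C/t$. At most $j$ coordinates are free. By (7), $\Xi\cap\psi^{-1}(Q')$ is covered by

$$D^Ct^{-j}(t/\epsilon)^{md/r}\le D^Ct^{m}\epsilon^{-(m+j)}$$

balls of radius $t$. After applying $V$, each ball contributes volume at most $Ct^d$. Since $\epsilon^{-(m+j)}\le W^d/w$, this proves (12).

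By (11) and (12), Lemma 3 applies with $\Gamma=D^CW^d/w\ge\epsilon^{-m}$. It gives a $CD$-Lipschitz map $G_1$ that equals $g$ on $\mathcal P$ and satisfies

$$\operatorname{vol}\big(\Omega\cap G_1^{-1}(Q)\big)\le D^{C_1}\epsilon^nW^d/w$$

for every cube $Q$ of the $\epsilon$-grid of $\mathcal X$. Here $C_1\ge1$ depends only on $n$.

Choose $w=\lceil D^{C_1+1}\rceil$. Let $\nu$ be the image under $G_1$ of the measure $W^{-d}\operatorname{vol}|_\Omega$. Then $\nu(Q)\le\epsilon^n/D$ for every grid cube $Q$.

#### C.3.3. Supplying the missing mass

Let $\bar\nu$ be the density obtained by averaging $\nu$ over the grid cubes, and let $a_0$ be its total mass. Both are at most $1/D$. The probability density

$$f=\frac{1-\bar\nu}{1-a_0}$$

is constant on grid cubes and satisfies $|f-1|\le2/D$.

Halve $\mathcal X$ along the coordinate axes in cyclic order, reaching the $\epsilon$-grid after $n\log_2(1/\epsilon)$ rounds. Let $f_k$ be the average of $f$ over the boxes of round $k$. Inverses of the maps of Proposition 1, rescaled to the boxes of round $k-1$, carry $f_{k-1}$ to $f_k$. They fix the boundaries of these boxes and are $(1+C/D)$-Lipschitz.

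Let $\Phi$ be the composition over all rounds. It carries $\mathbb P_{\mathcal X}$ to $f$ and fixes $\partial\mathcal X$ pointwise. It is $C$-Lipschitz because $D\ge\log_2(1/\epsilon)$.

Define $G=G_1$ on $\Omega$, and $G=\Phi\circ g$ on the blocks. The two definitions agree on block boundaries, which $g$ maps into $\partial\mathcal X$. Hence $G$ is $CD$-Lipschitz on $[0,W]^d$ and equals $g$ on $\mathcal K$.

Let $\lambda$ be the uniform distribution on the union of the sheets. The generated distribution is $\nu+(1-a_0)\Phi_\#\lambda$. We can transport $\nu$ to $\bar\nu$, and $\lambda$ to $\mathbb P_{\mathcal X}$, moving no point by more than $\epsilon$. So the generated distribution can be transported to $\bar\nu+(1-a_0)f=1$, moving no point by more than $C\epsilon$.

After rescaling to $\mathcal Z$, the generator samples at $(C\epsilon,0)$, satisfies (10), and has Lipschitz constant at most

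$$CDW\le D^C\epsilon^{-(m+j)/d}.$$

Fix $\eta<\eta'<d/(m+j)$, apply (9), and choose $N$ as at the end of Section C.2. □

**Remark 3.** *For $j\ge1$, Theorem 1 shows that the exponent in Theorem 3 cannot be raised, since (1) contradicts (6) as $A\to\infty$. The exponents of Theorems 2 and 3 differ by*

$$\frac{d-2j}{m}-\frac{d}{m+j}=\frac{j\,(d-2m-2j)}{m(m+j)},$$

*which is positive when $j\ge1$ and $2(m+j)<d$.*

### C.4. Proof to Corollary 1

Feng et al. show that a perfect encoder and generator cannot both be continuous. The next statement quantifies how regularity of one limits regularity of the other. Counting volume alone gives only $\alpha\le d/n$.

**Corollary 1.** *Let $g:\mathcal Z\to\mathcal X$ be $\alpha$-Hölder with $g_\#\mathbb P_{\mathcal Z}=\mathbb P_{\mathcal X}$. If $g\circ e=\mathrm{id}$ almost everywhere for some $e\in W^{1,j}(\mathcal X;\mathcal Z)$, where $j\in\{1,\dots,d\}$, then $\alpha\le d/(n+j)$.*

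*Proof.* Mollifying $g$ at scale $h$ gives a generator $G$ with $\sup|G-g|\le\epsilon$, where $\epsilon$ has order $h^\alpha$ and $B$ has order $h^{\alpha-1}$. It samples at $(\epsilon,0)$.

By Lipschitz truncation of Sobolev maps (Evans & Gariepy, 1992, Section 6.6.3), there are $A$-Lipschitz encoders that equal $e$ outside a set of measure $o(A^{-j})$. Their failure probability at tolerance $\epsilon$ is $o(A^{-j})$. Theorem 1 forces $\epsilon>c_0B^{-d/(m+j)}$. Letting $h\to0$ gives $\alpha(m+j)\le(1-\alpha)d$, which is the claim. □

### C.5. Proof to Corollary 2

**Corollary 2.** *Let $d\ge4$, $n=d+1$ and $A=B^{2d}$. Let $\mathcal L_{\rm gen}$ be the Wasserstein distance of order $d$ between $G_\#\mathbb P_{\mathcal Z}$ and $\mathbb P_{\mathcal X}$, and let $\mathcal L_{\rm rec}=\|G\circ E-\mathrm{id}\|_{L^d}$. As $B\to\infty$,*

$$\inf\mathcal L_{\rm gen}\le B^{-d+o(1)},\qquad\inf\mathcal L_{\rm rec}\le B^{-d/2+o(1)},$$

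$$cB^{-4\sqrt d-1}\le\inf(\mathcal L_{\rm gen}+\mathcal L_{\rm rec})\le B^{-\sqrt d+o(1)}.$$

*Proof.* Estimate (6) gives $\mathcal L_{\rm rec}\le B^{-\eta}+CB^{-2(j+1)}$. The three upper bounds follow, in order, from Theorem 3 with $j=0$, Theorem 2 with $j=\lfloor d/4\rfloor$, and Theorem 3 with $j=\lfloor\sqrt d\rfloor-1$.

By Theorem 1, sampling or inversion fails at tolerance $c_0\tau$ with probability at least $c_0\tau^d(AB)^{-j}$. Markov's inequality gives

$$\mathcal L_{\rm gen}+\mathcal L_{\rm rec}\ge c\,\tau^2(AB)^{-j/d}=c\,B^{-2d/(j+1)-(2+1/d)j}.$$

Take $j=\lfloor\sqrt d\rfloor$. □

### C.6. Proof to Lemma 1

This is a cubical form of the isoperimetric inequality of Federer & Fleming (1960).

**Lemma 1.** *Let $\gamma$ be an $i$-cycle with $k$ cells in the unit grid of $\mathbb R^d$, where $i\ge1$. Then $\gamma$ bounds a chain with at most $12d\,k^{1+1/i}$ cells that lies within $4k^{1/i}$ of $\gamma$.*

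*Proof.* Assume $k\ge1$, and let $L=\lceil(3k)^{1/i}\rceil\le4k^{1/i}$. On each axis, independently, choose a uniform residue mod $L$. For an integer $a$, let $\rho(a)$ be the least integer at least $a$ in that residue class. Send the edge $[a,a+1]$ to the path from $\rho(a)$ to $\rho(a+1)$. This path has length $L$ with probability $1/L$, and is empty otherwise.

Let $H$ send $a$ to the path from $a$ to $\rho(a)$, and send edges to zero. Then $\partial H+H\partial=\mathrm{id}+\rho$ on each axis. On the product grid, put

$$\hat\rho=\rho_1\otimes\dots\otimes\rho_d,\qquad \hat H=\sum_{s=1}^d\rho_1\otimes\dots\otimes\rho_{s-1}\otimes H_s\otimes\mathrm{id}\otimes\dots\otimes\mathrm{id}.$$

The sum telescopes to give $\partial\hat H+\hat H\partial=\mathrm{id}+\hat\rho$.

We have $\mathbb P(\hat\rho\gamma\ne0)\le kL^{-i}\le1/3$ and $\mathbb E\,\#\hat H\gamma\le dLk$. Some choice therefore has $\hat\rho\gamma=0$ and $\#\hat H\gamma\le3dLk$. The chain $\hat H\gamma$ fills $\gamma$ and lies within $L$ of it. □

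### C.7. Proof to Lemma 2

**Lemma 2.** *In the notation of Section C.2, there are vectors $v_1,\dots,v_n\in\mathbb R^d$ of norm at most $C$, and constants $C_0,c_2>0$ depending only on $n$, with the following properties.*

*(a) The bound $|\sum_i\xi_iv_i|\ge c|\xi|$ holds if $\xi$ has at most $d$ nonzero coordinates. It also holds if $|\xi|\ge C_0$ and $|\xi_i|\le1$ for all $i>d$.*

*(b) For every set $S$ of $2j$ indices and every nonzero integer vector $(k_i)_{i\notin S}$ with $|k_i|\le(C_0+1)b_i$,*

$$\operatorname{dist}\Big(\sum_{i\notin S}\frac{k_i}{b_i}v_i,\ \operatorname{span}\{v_i:i\in S\}\Big)\ge\frac{c_2}{M}.$$

*Proof.* Fix $n$ vectors of which any $d$ are independent. Draw the $v_i$ independently and uniformly from small fixed balls around them. The first part of (a) then always holds. Applying it to $v_1,\dots,v_d$ gives the second part for large $C_0$.

Fix $S$ and $k$, and let $t=\max_i|k_i|/b_i\in[1/M,C_0+1]$. Condition on all vectors except one whose index attains the maximum. The projection of that vector to the $r$-dimensional orthogonal complement of the span has bounded density. So (b) fails for this $S$ and $k$ with probability at most $C(c_2/(Mt))^r$.

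There are $r+m$ indices outside $S$, and at most $m$ of them have base $M$. Hence at most $C(1+tU)^r(tM)^m$ vectors $k$ have their maximum in $[t,2t]$. Sum over $S$ and over $t=2^s/M\le C_0+1$ with $s\ge0$. Since $U^r=M^{r-m}$ and $r>m$, the total failure probability is at most

$$Cc_2^r\sum_t\big((tM)^{m-r}+t^m\big)\le Cc_2^r .$$

This is less than $1$ for small $c_2$. □

### C.8. Proof to Lemma 3

The last lemma spreads out a map away from a set on which it is prescribed. Related random perturbations were used by Kaufman (2000) and Gromov & Guth (2012).

**Lemma 3.** *Let $g:\mathbb R^d\to\mathcal X$ be $D$-Lipschitz with $D\ge1$. Let $\mathcal P$ be a nonempty compact set, $\Omega$ a finite union of unit grid cubes, and $\epsilon\le1/2$ a power of two. Put*

$$t(z)=\max\{\epsilon,\min\{1,\operatorname{dist}(z,\mathcal P)\}\}.$$

*Suppose that $\Gamma\ge\epsilon^{-m}$ and that, for every $t\in[\epsilon,1]$ and every cube $Q$ of side $t$,*

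$$\operatorname{vol}\{z\in\Omega:\ t(z)\le t,\ g(z)\in Q\}\le\Gamma t^n.\tag{13}$$

*Then there is a $CD$-Lipschitz map $G_1:\mathbb R^d\to\mathcal X$, equal to $g$ on $\mathcal P$, such that every cube $Q$ of the $\epsilon$-grid satisfies*

$$\operatorname{vol}\big(\Omega\cap G_1^{-1}(Q)\big)\le CD^n\,\Gamma\epsilon^n\log(1/\epsilon).\tag{14}$$

*Proof.* Take a Whitney triangulation of $\mathbb R^d$ for the 1-Lipschitz function $t(z)$. Its simplices have boundedly many shapes, its vertices have bounded degree, and a simplex containing $z$ has diameter comparable to $t(z)$.

Color the vertices with boundedly many colors so that adjacent vertices have different colors. Assign vectors in $\mathbb R^n$ to the colors so that any $d+1$ of them are linearly independent, which is possible because $n\ge d+1$. Write $p_v$ for the vector of the vertex $v$.

Let the $\zeta_v$ be independent and uniform in $[0,1]^n$. Let $\tilde G$ be the piecewise linear map with vertex values

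$$\tilde G(v)=g(v)+D\,t(v)\,(C_2p_v+\zeta_v).$$

If the constant $C_2$ is large, the terms $C_2p_v$ dominate, and $\tilde G$ does not decrease distances within any simplex. Also, $\tilde G$ is $CD$-Lipschitz and $|\tilde G(z)-g(z)|\le CDt(z)$. Let $G_0$ be $\tilde G$ followed by the folding of $\mathbb R^n$ onto $\mathcal X$ by reflections. The last two bounds also hold for $G_0$.

Fix a grid cube $Q$ and a dyadic $t\in[\epsilon,1]$, and consider the points $z\in\Omega$ with $t/2<t(z)\le t$. The event $G_0(z)\in Q$ requires $g(z)\in N_{CDt}(Q)$. By (13), such points have volume at most $CD^n\Gamma t^n$.

For each such $z$, condition on all the $\zeta_v$ except the one with the largest barycentric weight at $z$. Then $\tilde G(z)$ is uniform on a cube of side at least $ct$, so $\mathbb P(G_0(z)\in Q)\le C(\epsilon/t)^n$. Summing over $t$ gives

$$\mathbb E\operatorname{vol}\big(\Omega\cap G_0^{-1}(Q)\big)\le CD^n\Gamma\epsilon^n\log(1/\epsilon).$$

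The image of one simplex under $\tilde G$ meets at most $CD^n$ reflected copies of $Q$. One simplex therefore contributes volume at most $\beta=CD^n\epsilon^d\le CD^n\Gamma\epsilon^n$.

Split the simplices into boundedly many classes, each consisting of simplices with pairwise disjoint vertex sets. Within a class the contributions are independent. A sum of independent variables in $[0,\beta]$ with mean $\mu$ exceeds $2\mu+\beta s$ with probability at most $e^{-s}$. Take $s=C\log(1/\epsilon)$, and use a union bound over the classes and the $\epsilon^{-n}$ grid cubes. We obtain a realization of $G_0$ that satisfies (14).

Finally, put

$$G_1=g+\min\{1,\operatorname{dist}(\cdot,\mathcal P)/\epsilon\}\,(G_0-g).$$

This map is $CD$-Lipschitz, takes values in $\mathcal X$, and equals $g$ on $\mathcal P$. It differs from $G_0$ only where $t(z)=\epsilon$, and there $|G_1-g|\le CD\epsilon$. By (13), these points add at most $CD^n\Gamma\epsilon^n$ to the left side of (14). □
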